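# The Limits of Conditioning Before Optimizing

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage approach predicts the mean of each uncertain input and then optimizes as if the inputs were independent. Cameron, Hartford, Lundy and Leyton-Brown (2022) showed that correlation can make it far worse than end-to-end learning. They also named a remedy: condition on features that explain the correlation. We determine how far this remedy can go.

Suppose there are $d$ Boolean targets and the two-stage approach receives the best possible feature of $b$ bits, where $10\log_2 d\le b\le d$. For monotone submodular costs, its worst-case loss is $\Theta(\sqrt{d/b})$ times that of end-to-end learning. For monotone subadditive costs, such as set cover, the ratio is $d/b$ up to polylogarithmic factors. When objective coefficients are products of two targets, the ratio is unbounded for every $b<d/2$.

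The lower bounds hold even if the feature is computed from the realized targets and end-to-end learning sees no feature at all. The upper bounds follow from a decomposition theorem. Every distribution on $\{0,1\}^d$ is a mixture of at most $2^b$ components, within each of which ignoring correlation changes the expectation of every nonnegative monotone submodular function by a factor $O(\sqrt{d/b})$.

## 1 Introduction

Many decisions must be made before their inputs are known. A delivery company, for example, signs a contract with a carrier before learning which customers will place orders. The usual procedure has two stages: a model predicts each customer's probability of ordering, and a solver picks the contract that looks cheapest under those predictions. End-to-end learning keeps the solver but trains the model on the cost of the resulting decision (Donti, Amos and Kolter 2017; Wilder, Dilkina and Tambe 2019; Elmachtoub and Grigas 2022).

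Cameron et al. (2022) showed that the two approaches can differ greatly even with unlimited data, because correct means say nothing about correlation. They pointed out that a practitioner could respond by enlarging the conditioning set. If orders move together only because of rain, a model that sees the weather is safe. Their reservation was that the right features are hard to discover.

Suppose that discovery is free, and an oracle supplies the most helpful feature of a given size. Exact conditional independence may still require a very large feature. But a good decision only needs costs to be estimated within a modest factor, and results from statistical physics show that a little conditioning removes most pairwise correlation. One might therefore hope that a few well-chosen features make the two-stage approach competitive.

We show that they do not, and we find the rate at which features help. We make three contributions.

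1. We prove lower bounds against every feature that carries at most $b$ bits of information about the targets. The gap is $\Omega(\sqrt{d/b})$ for monotone submodular costs and $\Omega(d/b)$ for monotone subadditive costs. A constant gap thus requires $\Omega(d)$ bits, within a constant factor of what it takes to reveal the entire outcome.
2. We prove that the first bound is tight up to a constant and the second up to $O(\log^4 d)$. One feature attains both guarantees, and it depends only on the distribution, not on the costs.
3. For the product coefficients studied by Cameron et al., we observe that the gap drops from infinity to one at exactly $b=d/2$.

Section 2 reviews earlier work. Section 3 states our results and explains the ideas behind them. Section 4 interprets them in the delivery example, and Section 5 concludes.

## 2 Related Work

The closest work is that of Cameron et al. (2022), whose model we adopt. They give examples with large gaps, and they show that the gap vanishes for product coefficients when the two factors are conditionally independent. Their results take the features as given. Later work asks when a point forecast can induce an optimal decision (Homem-de-Mello et al. 2024; Schutte et al. 2025; see Liu 2026 for an overview). We know of no earlier bound on the gap in terms of the amount of conditioning.

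Agrawal et al. (2012) introduced the price of correlation. For monotone submodular costs, assuming independence underestimates the expected cost by a factor of at most $e/(e-1)$ (see also Calinescu et al. 2007). This suffices for their benchmark, which evaluates each decision under the worst distribution with the given marginals. Cameron et al. evaluate decisions under the true distribution, so overestimates matter too. Negative dependence conditions rule out overestimates (Qiu and Singla 2022), whereas we make no assumption on the distribution.

Several theorems decompose a distribution into nearly independent components. The pinning lemma conditions on $b$ coordinates to make the average squared covariance $O(1/b)$ (Montanari 2008; Raghavendra and Tan 2012). Eldan (2020) spends information $b$ to bound the average covariance matrix by $d/b$ times the identity. Eldan and Gross (2018) and Austin (2020) obtain closeness to product measures in transportation distance under additional hypotheses.

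These guarantees are additive and hold on average over components. We need multiplicative guarantees in every component, including for costs driven by rare events. Covariance bounds alone do not give what we need: even a pairwise independent random set can have constant expected rank in a matroid where the product of its marginals has arbitrarily large expected rank (Dughmi, Kalayci and Patel 2024). Section 4 shows that pinning loses a quadratic factor in our problem.

Our proofs borrow several ideas. Penalizing a potential by relative entropy is the information bottleneck principle (Tishby, Pereira and Bialek 1999), and the resulting stability condition is a relative of entropic independence (Anari et al. 2022). The submodular argument combines the fingerprints of Kleitman and Winston (1982), descending thresholds (Badanidiyuru and Vondrák 2014), and unions of independent samples as in boosted sampling (Gupta et al. 2004). The subadditive argument covers a set in rounds, as in the spread lemma (Alweiss et al. 2021). Peeling off well-behaved pieces resembles the density-restoring partitions of Göös, Pitassi and Watson (2017).

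## 3 Characterizing the Gap After Conditioning

We identify $d$ Boolean targets with a random set $S\subseteq[d]$ of law $\mu$. An *instance* consists of $\mu$, a finite set of decisions $z$, and costs $f_z:2^{[d]}\to\mathbb R_{\ge0}$. All set functions in this paper are nonnegative.

Write $f(i\mid A)=f(A\cup\{i\})-f(A)$. A function is *monotone* if these marginal values are nonnegative, and *submodular* if $f(i\mid A)\ge f(i\mid B)$ whenever $A\subseteq B$ and $i\notin B$. It is *subadditive* if $f(A\cup B)\le f(A)+f(B)$. Submodular functions are subadditive, and so are weighted set cover costs.

For $p\in[0,1]^d$, let $R(p)$ contain each $i$ independently with probability $p_i$, and put $F(p)=\mathbb E f(R(p))$. Given a forecast $p$, the solver returns $z(p)\in\arg\min_z F_z(p)$. Our results hold for every rule for breaking ties.

A *feature* is any random variable $X$ jointly distributed with $S$. It stands for the whole conditioning set, and it has *$b$ bits* if it takes at most $2^b$ values. As in Cameron et al., there is no estimation error. The two-stage approach forecasts $\hat p_i(X)=\Pr(i\in S\mid X)$, while end-to-end learning uses the best forecast function $\phi$. Their losses and the stochastic optimum are

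$$
\mathcal L_{\rm two}(X)=\mathbb E f_{z(\hat p(X))}(S),\qquad
\mathcal L_{\rm e2e}(X)=\min_\phi\mathbb E f_{z(\phi(X))}(S),\qquad
\mathcal L^*(X)=\mathbb E\min_z\mathbb E[f_z(S)\mid X].
$$

Thus $\mathcal L^*(X)\le\mathcal L_{\rm e2e}(X)\le\mathcal L_{\rm two}(X)$. Also $\mathcal L_{\rm e2e}(X)\le\mathcal L_{\rm e2e}(\varnothing)$, where $\varnothing$ denotes a constant feature.

**Definition 1 (Gap after conditioning).** For a class of cost functions,

$$
\mathrm{Gap}(d,b)=\sup_{\text{instances}}\ \inf_{b\text{-bit }X}\ \frac{\mathcal L_{\rm two}(X)}{\mathcal L_{\rm e2e}(X)},
$$

with the convention $0/0=1$.

**Theorem 3.1.** *Let $d$ be sufficiently large and $10\log_2d\le b\le d$. Then $\mathrm{Gap}(d,b)$ is*

*(i) $\Theta(\sqrt{d/b})$ for monotone submodular costs;*

*(ii) $\Omega(d/b)$ and $O((d/b)\log^4d)$ for monotone subadditive costs.*

*Both upper bounds hold with $\mathcal L^*(X)$ in the denominator, for a single feature that depends only on $\mu$ and $b$.*

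Implied constants are absolute throughout. Complete proofs are in the appendix.

### 3.1 Lower bounds

We measure entropy $H$ and mutual information $I$ in nats, so a $b$-bit feature has $I(S;X)\le b$. The lower bounds use nothing else about $X$.

The basic example has $m$ *zones* of $k$ customers each. Every zone is active independently with probability $1/k$, and $S$ consists of all customers in active zones. Let $g(A)$ be the number of zones that $A$ meets, and let $G(p)=\mathbb E g(R(p))$. The function $g$ is monotone submodular, and $\mathbb Eg(S)=m/k$.

**Lemma 3.2.** *If $I(S;X)\le m/(16k)$, then $G(\hat p(X))>m/10$ with probability at least $1/2$.*

To make a zone look cheap, a feature must push its probability well below $1/k$, which costs $\Omega(1/k)$ nats. There are about $d/k$ zones, so an overestimate by a factor of order $k$ survives until $b$ is of order $d/k^2$.

**Theorem 3.3.** *Let $d$ be sufficiently large. In each case below there is an instance in which every feature with $I(S;X)\le b$ satisfies $\mathcal L_{\rm two}(X)>0$ and $\mathcal L_{\rm two}(X)\ge\Gamma\cdot\mathcal L_{\rm e2e}(\varnothing)$:*

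*(i) for $0\le b\le d/32$, with two decisions, monotone submodular costs and $\Gamma=\Omega(\min\{d,\sqrt{d/b}\})$;*

*(ii) for $\ln d\le b\le d/1200$, with monotone subadditive costs and $\Gamma=\Omega(d/b)$.*

In part (ii), two errors multiply. The zones make a good decision look $k$ times too expensive. We also supply so many bad decisions that, whatever the feature reveals, one of them looks $k$ times too cheap.

### 3.2 Upper bounds

We seek components in which further conditioning is not worth its information cost. Fix an integer $k\ge2$. For a distribution $\nu$ with marginals $p$, define

$$
\Psi(\nu)=\sum_{i=1}^d\psi(p_i),\qquad \psi(t)=\min\{1,\sqrt{kt}\}.
$$

Since $\psi$ is concave, conditioning never increases any term of $\Psi$ on average. Call $i$ *heavy* if $p_i>1/k$ and *light* if $0<p_i\le1/k$. The cap on $\psi$ avoids spending information on heavy targets, which are already harmless up to a factor of about $k$.

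**Definition 2 (Stability).** A distribution $\nu$ is *$k$-stable* if every finite-valued $M$ jointly distributed with $S\sim\nu$ satisfies

$$
\Psi(\nu)-\mathbb E\Psi(\nu_M)\le k^2I(S;M),
$$

where $\nu_M$ is the conditional law of $S$ given $M$.

Every distribution contains a large stable piece.

**Lemma 3.4.** *For every distribution $\lambda$ on $2^{[d]}$ there is a $k$-stable $\nu$ with $\nu\le e^{d/k^2}\lambda$ pointwise.*

Under a stable distribution, a set chosen with little knowledge of $S$ meets $S$ about as often as the marginals predict. Write $p(B)=\sum_{i\in B}p_i$ and $\varepsilon=(4k)^{-6}$.

**Lemma 3.5.** *Let $\nu$ be $k$-stable with marginals $p$. Every nonzero $p_i$ is at least $\varepsilon$. Moreover, let $\rho\le1/k$, and let $B\subseteq\{i:0<p_i\le\rho\}$ be a random set jointly distributed with $S\sim\nu$. Then, with $a=4k\sqrt{k\rho}$,*

$$
\mathbb E\,p(B)\le2\,\mathbb E|B\cap S|+a\,I(S;B),\tag{1}
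$$

$$
\mathbb E|B\cap S|\le2\,\mathbb E\,p(B)+a\,I(S;B).\tag{2}
$$

The main step is to pass from these counting inequalities to nonlinear costs.

**Lemma 3.6.** *If $\nu$ is $k$-stable with marginals $p$, then $F(p)\le O(k)\,\mathbb E_\nu f$ for every monotone submodular $f$.*

If $F(p)$ were much larger, a greedy procedure could inspect a few elements of $S$ and identify many valuable targets that $S$ avoids, contradicting (1). Inspecting $S$ directly costs a logarithmic factor too much information. We therefore inspect a union of independent samples, which divides that cost among them.

**Lemma 3.7.** *If $2\le k\le d$ and $\nu$ is $k$-stable with marginals $p$, then for every monotone subadditive $f$, each of $F(p)$ and $\mathbb E_\nu f$ is at most $O(k\log^2d)$ times the other.*

Here we cover a sample from either distribution, up to a negligible remainder, by $O(k\log^2d)$ suitably coupled samples from the other.

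It remains to split all of $\mu$ into few pieces. We cannot discard a remainder of small probability, since all of the cost might arise there.

**Theorem 3.8 (Decomposition).** *Let $2\le k\le d$. Every distribution on $2^{[d]}$ is a mixture of $O(d^2k^6e^{d/k^2})$ distributions, each of which satisfies the conclusions of Lemmas 3.6 and 3.7 with respect to its own marginals.*

The feature in Theorem 3.1 is the index of the component. The polynomial factor is why that theorem needs $b\ge10\log_2d$. Measuring features by information removes this restriction.

**Corollary 3.9.** *If the infimum in Definition 1 ranges over features with $I(S;X)\le b$, then the gap for monotone submodular costs is $\Theta(\min\{d,\sqrt{d/b}\})$ for all $0\le b\le d$.*

### 3.3 Product coefficients

Finally, let $d=2m$, and consider objectives $c_0(z)+\sum_{i=1}^m y_{i,1}y_{i,2}\,c_i(z)$ with Boolean targets and nonnegative $c_i$. Here $F_z$ simply substitutes forecasts for targets, as in the product setting of Cameron et al. An elementary argument shows that no smaller feature can replace their conditional independence condition in the worst case.

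**Proposition 3.10.** *For these objectives, $\mathrm{Gap}(2m,b)=\infty$ if $b<m$, and $\mathrm{Gap}(2m,b)=1$ if $b\ge m$.*

## 4 Conditioning in a Delivery Application

Consider a company with a million customers in $10^4$ zones of $100$, with demand as in Lemma 3.2. It can pay one unit per zone visited or a flat fee of $1000$. Paying per zone costs $100$ in expectation, and end-to-end learning selects this contract without any features. With any feature taking at most $512$ values, the two-stage approach chooses the flat fee at least half of the time, so it pays at least five times as much. This holds even if the feature is designed for this problem and computed from the actual orders.

The choice between a submodular cost and a flat fee is one for which Cameron et al. prove end-to-end learning optimal. What defeats conditioning is the number of independent sources of correlation. Conditioning works well when one cause, such as weather, drives everything. In this example every zone has its own cause.

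The kind of feature also matters. A natural choice is to observe the orders of a few customers, as the pinning lemma does. This is quadratically worse than the best feature of the same size.

**Proposition 4.1.** *For every integer $1\le b\le d/2$, there is an instance with monotone submodular costs in which $\mathcal L_{\rm two}(X)=\Omega(d/b)\cdot\mathcal L_{\rm e2e}(\varnothing)$ whenever $X$ is obtained by observing at most $b$ targets, even adaptively.*

Our upper bounds are existence results. They show that the lower bounds are tight, not that the best feature is observable or efficiently computable.

## 5 Conclusions

Additional features repair the two-stage approach slowly in the worst case. For submodular costs, the gap to end-to-end learning falls as the inverse square root of the number of bits, and a constant gap requires linearly many. For subadditive costs we determined the rate up to a factor $O(\log^4d)$, which we have not been able to remove. It also remains open whether a feature attaining our upper bounds can be learned efficiently from samples.

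## References

Agrawal, S.; Ding, Y.; Saberi, A.; and Ye, Y. 2012. Price of correlations in stochastic optimization. *Operations Research* 60(1). Preliminary version: arXiv:0902.1792.

Alweiss, R.; Lovett, S.; Wu, K.; and Zhang, J. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194(3).

Anari, N.; Jain, V.; Koehler, F.; Pham, H. T.; and Vuong, T.-D. 2022. Entropic independence: optimal mixing of down-up random walks. In *STOC*.

Austin, T. 2020. Multi-variate correlation and mixtures of product measures. *Kybernetika*. arXiv:1809.10272.

Badanidiyuru, A.; and Vondrák, J. 2014. Fast algorithms for maximizing submodular functions. In *SODA*.

Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2007. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*.

Cameron, C.; Hartford, J.; Lundy, T.; and Leyton-Brown, K. 2022. The perils of learning before optimizing. In *AAAI*. arXiv:2106.10349.

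Donti, P.; Amos, B.; and Kolter, J. Z. 2017. Task-based end-to-end model learning in stochastic optimization. In *NeurIPS*.

Dughmi, S.; Kalayci, Y. H.; and Patel, N. 2024. Limitations of stochastic selection with pairwise independent priors. In *STOC*. arXiv:2310.05240.

Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*. arXiv:1811.11530.

Eldan, R.; and Gross, R. 2018. Decomposition of mean-field Gibbs distributions into product measures. *Electronic Journal of Probability*. arXiv:1708.05859.

Elmachtoub, A. N.; and Grigas, P. 2022. Smart "predict, then optimize". *Management Science* 68(1).

Göös, M.; Pitassi, T.; and Watson, T. 2017. Query-to-communication lifting for BPP. In *FOCS*.

Gupta, A.; Pál, M.; Ravi, R.; and Sinha, A. 2004. Boosted sampling: approximation algorithms for stochastic optimization. In *STOC*.

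Homem-de-Mello, T.; Valencia, J.; Lagos, F.; and Lagos, G. 2024. Forecasting outside the box: application-driven optimal pointwise forecasts for stochastic optimization. arXiv:2411.03520.

Kleitman, D. J.; and Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Mathematics* 41(2).

Liu, M. 2026. Decision-focused learning: when and why traditional prediction models fail. arXiv:2606.21773.

Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19(4).

Qiu, F.; and Singla, S. 2022. Submodular dominance and applications. In *APPROX*. arXiv:2207.04957.

Raghavendra, P.; and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

Schutte, N.; Veviurko, G.; Postek, K.; and Yorke-Smith, N. 2025. Sufficient decision proxies for decision-focused learning. arXiv:2505.03953.

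Tishby, N.; Pereira, F. C.; and Bialek, W. 1999. The information bottleneck method. In *Allerton*.

Wilder, B.; Dilkina, B.; and Tambe, M. 2019. Melding the data-decisions pipeline: decision-focused learning for combinatorial optimization. In *AAAI*.

## A Appendix

We use two known facts.

**(F1)** If $f$ is monotone submodular and $S$ has marginals $p$, then $\mathbb Ef(S)\le\frac e{e-1}F(p)$ (Calinescu et al. 2007; Agrawal et al. 2012).

**(F2)** If $Y_1,\dots,Y_n$ are independent bits with means $p_i$, and $q_i=\Pr(Y_i=1\mid M)$, then
$$
I(Y;M)\ge\sum_iI(Y_i;M)\ge\sum_i\mathbb E(\sqrt{q_i}-\sqrt{p_i})^2.
$$
The first inequality uses independence. The second is the Hellinger bound $\mathrm{KL}(P\|Q)\ge\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

### Proof of Lemma 3.2

Let $u_j$ be the probability that zone $j$ is active given $X$. Let $N$ count the zones with $u_j<1/(4k)$. By (F2), $I(S;X)\ge\mathbb EN/(4k)$, so $\mathbb EN\le m/4$. Hence $N<m/2$ with probability at least $1/2$. In that event,

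$$
G(\hat p(X))=\sum_j\bigl(1-(1-u_j)^k\bigr)\ge\frac m2\,(1-e^{-1/4})>\frac m{10}.\qquad\square
$$

### Proof of Theorem 3.3

**(i)** Take $k=\lfloor\min\{d,\sqrt{d/(32b)}\}\rfloor\ge1$ and $m=\lfloor d/k\rfloor\ge d/(2k)$ zones. Unused targets never occur. One decision costs $g(S)$ and the other costs $m/10$.

We have $m/(16k)\ge d/(32k^2)\ge b$. By Lemma 3.2, the two-stage approach pays the flat fee with probability at least $1/2$, so $\mathcal L_{\rm two}(X)\ge m/20$. The forecast $0$ selects the first decision, so $\mathcal L_{\rm e2e}(\varnothing)\le m/k$. Thus we may take $\Gamma=k/20$.

**(ii)** Set

$$
n=2\lfloor d/4\rfloor,\qquad k=\left\lfloor\sqrt{n/(300b)}\right\rfloor\ge1,\qquad \Delta=n/k^2\ge300b,\qquad N=32k\lceil e^{8b}\rceil.
$$

For large $d$ we have $64k\le d$, so $\ln N\le\ln d+8b\le9b\le n/(32k)$.

*Demand patterns.* Let $V$ be a set of $n$ targets, and call $A\subseteq V$ a *half* if $|A|=n/2$. We claim that there are sets $D_1,\dots,D_N\subseteq V$ such that

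- (a) $|D_j|\le2n/k$ for every $j$;
- (b) for every half $A$, fewer than $32k$ indices $j$ have $|D_j\cap A|<n/(4k)$.

Include each element in each $D_j$ independently with probability $1/k$. By Chernoff bounds, (a) fails with probability at most $Ne^{-n/(3k)}\le e^{-n/(4k)}\le e^{-75}$. Property (b) fails with probability at most $2^n(Ne^{-n/(16k)})^{32k}\le(2/e)^n$. This proves the claim.

*The instance.* Let $S\cap V=D_J$ for a uniform index $J$. On other targets, independently place $m=\lfloor n/k\rfloor$ zones of size $k$. There is a decision $0$ and one decision for each half $A$, with costs

$$
f_0(T)=\frac{140\Delta}{m}\,g(T),\qquad f_A(T)=\max_j|T\cap A\cap D_j|.
$$

All are monotone and subadditive. The second form adapts Example 2 of Agrawal et al. (2012).

The forecast that is $1$ on $V$ and $0$ elsewhere gives $F_0=0$. By (b), it gives $F_A>0$ for every half. Hence $\mathcal L_{\rm e2e}(\varnothing)\le\mathbb Ef_0(S)=140n/k^3$.

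*Some half always looks cheap.* By (a), $\sum_{i\in V}\hat p_i(X)\le2n/k$. So there is a half $A$ on which every $\hat p_i(X)\le4/k$. With $R=R(\hat p(X))$ for this value of $X$, Jensen's inequality gives

$$
F_A(\hat p(X))\le\ln\sum_j\mathbb E\,e^{|R\cap A\cap D_j|}\le\ln N+(e-1)\cdot\frac4k\cdot\frac{2n}k\le14\Delta.
$$

Since $b\le n/(300k^2)\le m/(16k)$, Lemma 3.2 gives $F_0(\hat p(X))>14\Delta$ with probability at least $1/2$. Thus the two-stage approach selects a half with probability at least $1/2$. Call this half $A(X)$, and define $A(X)$ as an arbitrary fixed half when decision $0$ is selected.

*The selected half is usually expensive.* Let $E$ be the event $|S\cap A(X)|<n/(4k)$. If $S$ and $X$ were drawn independently from their marginal laws, (b) would bound the probability of $E$ by $32k/N\le e^{-8b}$. Data processing for relative entropy therefore gives

$$
b\ge I(S;X)\ge8b\Pr(E)-\ln2,
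$$

so $\Pr(E)\le1/4$. With probability at least $1/4$, a half is selected and $E$ fails. The cost is then at least $|D_J\cap A(X)|\ge n/(4k)$.

Hence $\mathcal L_{\rm two}(X)\ge n/(16k)$, and we may take $\Gamma=k^2/2240=\Omega(d/b)$. $\square$

### Proof of Lemma 3.4

Let $\nu$ minimize the continuous function

$$
\mathcal J(\nu')=\Psi(\nu')+k^2\,\mathrm{KL}(\nu'\|\lambda)
$$

over distributions on the support of $\lambda$. Then $\mathcal J(\nu)\le\mathcal J(\lambda)\le d$. For every $M$ we have $\mathbb E\,\mathrm{KL}(\nu_M\|\lambda)=\mathrm{KL}(\nu\|\lambda)+I(S;M)$. So the inequality $\mathbb E\mathcal J(\nu_M)\ge\mathcal J(\nu)$ says exactly that $\nu$ is $k$-stable.

Let $p$ be the marginals of $\nu$ and $W=\{i:p_i>0\}$. For $i\in W$, choose an affine function $h_i\ge\psi$ on $[0,1]$ with $h_i(p_i)=\psi(p_i)$. Put $h(A)=\sum_{i\in W}h_i(\mathbf 1_{i\in A})\ge0$. For every $\nu'$ supported on subsets of $W$,

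$$
\mathcal J(\nu')\le\mathbb E_{\nu'}h+k^2\,\mathrm{KL}(\nu'\|\lambda),
$$

with equality at $\nu$. Thus $\nu$ also minimizes the right side among these $\nu'$.

By the Gibbs variational principle, the unique minimizer is $\lambda(A)e^{-h(A)/k^2}/Z$ on $A\subseteq W$, where $Z$ normalizes, and the minimum is $-k^2\ln Z$. So $-k^2\ln Z\le d$, and $\nu\le\lambda/Z\le e^{d/k^2}\lambda$. $\square$

### Proof of Lemma 3.5

Given $M$, write $q_i=\Pr(i\in S\mid M)$. Every term $\psi(p_i)-\mathbb E\psi(q_i)$ is nonnegative, so we may drop terms from the stability inequality.

Heavy targets have $p_i>\varepsilon$. For a light target $i$, take $M=\mathbf 1_{i\in S}$, whose entropy is at most $p_i\ln(e/p_i)$. Stability and the bound $\ln(e/t)\le4t^{-1/4}$ give

$$
\sqrt{kp_i}\le p_i+k^2p_i\ln(e/p_i)\le8k^2p_i^{3/4}.
$$

This rearranges to $p_i\ge(4k)^{-6}$.

Now take $M=B$. If $0<p_i\le\rho$, then $\mathbb Eq_i=p_i$ implies

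$$
\psi(p_i)-\mathbb E\psi(q_i)\ge\sqrt k\,(\sqrt{p_i}-\mathbb E\sqrt{q_i})=\frac12\sqrt{\frac k{p_i}}\ \mathbb E(\sqrt{p_i}-\sqrt{q_i})^2.
$$

Summing and applying stability yields

$$
\mathbb E\sum_{i\in B}(\sqrt{p_i}-\sqrt{q_i})^2\le2k\sqrt{k\rho}\ I(S;B).
$$

Each square is at least $p_i/2-q_i$ and at least $q_i/2-p_i$. Since $\mathbb E\sum_{i\in B}q_i=\mathbb E|B\cap S|$, both (1) and (2) follow. $\square$

### Proof of Lemma 3.6

Assume $f$ is not constant, as otherwise there is nothing to prove.

**Step 1: group the targets.** Let $V_+=\{i_1,i_2,\dots\}$ be the heavy targets. Submodularity gives

$$
f(S)\ge f(\emptyset)+\sum_t\mathbf 1_{i_t\in S}\,f(i_t\mid\{i_1,\dots,i_{t-1}\}).
$$

Taking expectations shows that $f(V_+)\le k\,\mathbb E_\nu f$.

For $j\ge0$, put $\rho_j=4^{-j}/k$ and $V_j=\{i:\rho_j/4<p_i\le\rho_j\}$. By Lemma 3.5, $V_j$ is empty unless $j=O(\log k)$. We will prove

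$$
\mathbb Ef(R(p)\cap V_j)\le(161+96j)\,\lceil4k2^{-j}\rceil\ \mathbb E_\nu f.\tag{3}
$$

By subadditivity, adding these bounds to the one for $V_+$ gives $F(p)\le O(k+\log^2k)\,\mathbb E_\nu f$, as required.

Fix $j$ and write

$$
V=V_j,\qquad\rho=\rho_j,\qquad r=\lceil4k2^{-j}\rceil,\qquad\kappa=r\rho/4,\qquad\gamma=\ln(2/\kappa).
$$

Then $8^{-j}\le\kappa\le1$ and $\gamma\le1+3j$. The coefficient $a$ in (1) equals $4k2^{-j}\le r$.

**Step 2: pass to a union of samples.** Draw $S_1,\dots,S_r$ independently from $\nu$. Let $U_t=S_1\cup\dots\cup S_t$ and $U=U_r$. Let $B\subseteq V$ be any function of the samples.

Conditionally on $S_1,\dots,S_{t-1}$, apply (1) to $S_t$ and $B\setminus U_{t-1}$. Since $B\setminus U\subseteq B\setminus U_{t-1}$, averaging gives

$$
\frac\rho4\,\mathbb E|B\setminus U|\le2\,\mathbb E|B\cap(U_t\setminus U_{t-1})|+r\,I(S_t;B\mid S_1,\dots,S_{t-1}).
$$

Sum over $t$ and use the chain rule to obtain

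$$
\kappa\,\mathbb E|B\setminus U|\le2\,\mathbb E|B\cap U|+rH(B).\tag{4}
$$

**Step 3: inspect the union greedily.** Let $\theta_0$ be the largest marginal value of $f$, and let $\theta_\ell=2^{-\ell}\theta_0$. Choose $L$ so that $\theta_L$ is below every positive marginal value. Put $\eta=1/(4r)$.

Start with $T=\emptyset$. In each round $\ell=1,\dots,L$, scan $V$ in a fixed order. Whenever the current element $i$ has $f(i\mid T)>\theta_\ell$:

- put $i$ in a set $B_\ell$;
- with probability $\eta$, using a fresh coin, test whether $i\in U$;
- if the test is made and is positive, add $i$ to $T$.

Let $\alpha_\ell=\mathbb E|B_\ell\setminus U|$ and $\beta_\ell=\mathbb E|B_\ell\cap U|$. Put $\alpha=\sum_\ell\theta_\ell\alpha_\ell$ and $\beta=\sum_\ell\theta_\ell\beta_\ell$.

The coin for $(\ell,i)$ is independent of the pair $(U,\mathbf 1_{i\in B_\ell})$. So round $\ell$ has $\eta\alpha_\ell$ negative tests and $\eta\beta_\ell$ positive tests in expectation. Each positive test raises $f(T)$ by more than $\theta_\ell$, and $T\subseteq U$ throughout. Therefore

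$$
\eta\beta\le\mathbb Ef(U).\tag{5}
$$

**Step 4: bound the information used.** Fix all coins. The first $\ell$ rounds then form a decision tree whose leaf determines $B_\ell$. Define a reference distribution on the leaves by making each test positive with probability $\kappa/(1+\kappa)$.

The entropy of the leaf is at most its cross-entropy against this reference. A negative test contributes $\ln(1+\kappa)\le\kappa$, and a positive test contributes $\ln((1+\kappa)/\kappa)\le\gamma$. Apply (4) to $B_\ell$ and average over the coins:

$$
\kappa\alpha_\ell\le2\beta_\ell+r\eta\sum_{s\le\ell}(\kappa\alpha_s+\gamma\beta_s).
$$

Multiply by $\theta_\ell$ and sum over $\ell$. Since $\sum_{\ell\ge s}\theta_\ell\le2\theta_s$ and $r\eta=1/4$, we get $\kappa\alpha\le2\beta+\frac12(\kappa\alpha+\gamma\beta)$. With (5), this gives

$$
\kappa\alpha\le(4+\gamma)\beta\le4r(4+\gamma)\,\mathbb Ef(U).\tag{6}
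$$

**Step 5: compare with the independent sample.** Suppose $i\in V$ has $f(i\mid U)>0$. Choose $\ell$ with $\theta_\ell<f(i\mid U)\le2\theta_\ell$. Because $T\subseteq U$, submodularity forces $i\in B_\ell\setminus U$. Hence $\mathbb E\sum_{i\in V}f(i\mid U)\le2\alpha$.

Take $R(p)$ independent of $U$. Monotonicity and submodularity give

$$
f(R(p)\cap V)\le f(U)+\sum_{i\in R(p)\cap V}f(i\mid U).
$$

By (6) and $r\rho=4\kappa$,

$$
\mathbb Ef(R(p)\cap V)\le\mathbb Ef(U)+2\rho\alpha\le(129+32\gamma)\,\mathbb Ef(U).
$$

Finally $\mathbb Ef(U)\le r\,\mathbb E_\nu f$ and $\gamma\le1+3j$, which proves (3). $\square$

### Proof of Lemma 3.7

Let $Y$ and $Z$ have the laws of $S\sim\nu$ and $R(p)$, in either order. Both satisfy (1) and (2) with $a=4k$ for all random sets $B$ of light targets. For $\nu$, this is Lemma 3.5 with $\rho=1/k$. For $R(p)$, fact (F2) and the last step of that lemma's proof give the inequalities with $a=2$.

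Since $2\le k\le d$, a sufficiently small absolute constant $c$ makes $\delta=c/(k\ln d)$ satisfy $\delta\le1/k$ and

$$
12k\delta\ln\frac{2ed}{\delta\varepsilon}\le\frac14.\tag{7}
$$

**Claim.** *Let $Y'\subseteq Y$ be a random subset with $\mathbb E|Y'|\ge\varepsilon$. On an extension of the probability space there is a copy of $Z$ with $\mathbb E|Y'\cap Z|\ge(\delta/64)\,\mathbb E|Y'|$.*

If heavy targets contribute at least half of $\mathbb E|Y'|$, an independent copy of $Z$ covers at least $\mathbb E|Y'|/(2k)$ elements in expectation, which suffices. Otherwise, restrict to light targets, and let $s\ge\varepsilon/2$ be the expected size of the restricted $Y'$. It is enough to cover $\delta s/32$ of its elements in expectation.

Place $(Y,Y')$ and $Z$ on separate spaces. In each space we build a random set $T$ one light coordinate at a time, so that it has the same law in both. Given a value of the prefix $T_{<i}$, define

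$$
u_i=\Pr(i\in Y'\mid T_{<i}),\qquad v_i=\Pr(i\in Z\mid T_{<i}),\qquad w_i=\min\{u_i,v_i\}.
$$

In the first space, if $i\in Y'$, add $i$ to $T$ with probability $\delta w_i/u_i$. In the second space, if $i\in Z$, add it with probability $\delta w_i/v_i$. In both spaces $\Pr(i\in T\mid T_{<i})=\delta w_i$, so the laws agree by induction.

We have $\mathbb E\sum_iu_i=s$, and hence $\mathbb E|T|\le\delta s$. Subadditivity and concavity of entropy give $H(T)\le\delta s\ln(ed/(\delta s))$. By (7), $12kH(T)\le s/4$.

Let $B=\{i:v_i<u_i/8\}$. This set is a function of $T$, so it has the same law in both spaces. Membership of $i$ depends only on $T_{<i}$, so

$$
\mathbb E|B\cap Z|=\mathbb E\sum_{i\in B}v_i\le s/8.
$$

Apply (2) to $Y$ and then (1) to $Z$, bounding each mutual information by $H(T)$:

$$
\mathbb E\sum_{i\in B}u_i=\mathbb E|B\cap Y'|\le2\,\mathbb E\,p(B)+4kH(T)\le4\,\mathbb E|B\cap Z|+12kH(T)\le\frac{3s}4.
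$$

Outside $B$ we have $w_i\ge u_i/8$. It follows that $\mathbb E|T|=\delta\,\mathbb E\sum_iw_i\ge\delta s/32$.

Now extend the first space by drawing $Z$ from its conditional law given $T$. Then $Z$ has the correct law and $T\subseteq Y'\cap Z$. This proves the claim.

Start with $Y_0=Y$. While $\mathbb E|Y_{t-1}|\ge\varepsilon$, use the claim to obtain $Z_t$, and set $Y_t=Y_{t-1}\setminus Z_t$. The process stops after a deterministic number $\tau=O(\delta^{-1}\ln(d/\varepsilon))=O(k\log^2d)$ of steps.

Every target with $p_i>0$ satisfies $f(\{i\})\le\mathbb Ef(Z)/p_i\le\mathbb Ef(Z)/\varepsilon$. Therefore

$$
\mathbb Ef(Y)\le f(\emptyset)+\sum_{t=1}^\tau\mathbb Ef(Z_t)+\mathbb E\sum_{i\in Y_\tau}f(\{i\})\le(\tau+2)\,\mathbb Ef(Z).\qquad\square
$$

### Proof of Theorem 3.8

**Construction.** Put $\xi=\varepsilon/(2d)$. For each $A$ in the support of $\mu$, let $w(A)$ be the fraction of its mass that is still unassigned. Initially $w(A)=1$. While $\sum_Aw(A)>1/2$, do the following.

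1. Apply Lemma 3.4 to $\lambda=w/\sum_Aw(A)$, obtaining a stable $\nu$.
2. On the support of $\nu$, put $u=\nu/(w\mu)$. Let $t>0$ be the largest number with $\nu(u\ge t)\ge\xi$. Then $\nu(u>t)<\xi$.
3. Create the piece $\sigma=\min\{w\mu,\nu/t\}$, and replace $w$ by $w-\sigma/\mu$.

Each step exhausts all sets with $u\ge t$. These have $\lambda$-probability at least $\xi e^{-d/k^2}$, so $\sum_Aw(A)$ falls by at least that fraction. The sum starts at no more than $2^d$. The number of steps is therefore at most

$$
\left\lceil(d+1)e^{d/k^2}/\xi\right\rceil=O(d^2k^6e^{d/k^2}).
$$

At the end, $w\le1/2$ everywhere and the pieces sum to $(1-w)\mu$. Divide every piece pointwise by this final $1-w$, so that the pieces sum to $\mu$. Their normalizations are the components.

**Analysis.** Fix a component $\nu'$ and the stable $\nu$ that produced it, with marginals $p'$ and $p$. By construction, $\nu'$ is proportional to $h\nu$, where $0\le h\le2$ and $h\ge1$ outside an event of $\nu$-probability less than $\xi$.

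Let $f$ be monotone subadditive. By Lemma 3.5, $f(\{i\})\le\mathbb E_\nu f/\varepsilon$ whenever $p_i>0$. Also $f(\emptyset)\le\mathbb E_\nu f$. So $f\le(d/\varepsilon)\,\mathbb E_\nu f$ on the support of $\nu$, and the choice of $\xi$ gives

$$
\tfrac12\,\mathbb E_\nu f\le\mathbb E_\nu[hf]\le2\,\mathbb E_\nu f.
$$

The case $f\equiv1$ bounds the normalizing constant. Hence $\mathbb E_{\nu'}f$ and $\mathbb E_\nu f$ are within a factor of $4$ of each other. The case $f(A)=\mathbf 1_{i\in A}$ gives $p/4\le p'\le4p$.

Randomly coloring $R(p')$ with four colors writes it as a union of four sets, each distributed as $R(p'/4)$. Thus $F(p')\le4F(p'/4)\le4F(p)$, and symmetrically $F(p)\le4F(p')$. Lemmas 3.6 and 3.7 therefore transfer from $\nu$ to $\nu'$ with an extra factor of at most $16$. $\square$

### Proof of Theorem 3.1

The lower bounds follow from Theorem 3.3. When $b$ exceeds the range of that theorem, $d/b$ is bounded, and they follow from $\mathrm{Gap}\ge1$.

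For the upper bounds, apply Theorem 3.8 with $k=\lceil2\sqrt{d/b}\rceil$. The number of components is $O(d^5e^{b/4})$. Since $d^5\le2^{b/2}$, this is $O(2^{0.87b})$, which is at most $2^b$ for large $d$. Let $X$ be the index of the component from which $S$ is drawn.

Fix a component $\nu'$ with marginals $p'$. Let $\hat z=z(p')$ be the two-stage decision, and let $z^*$ minimize $\mathbb E_{\nu'}f_z$. For submodular costs, (F1) and Theorem 3.8 give

$$
\mathbb E_{\nu'}f_{\hat z}\le\tfrac e{e-1}F_{\hat z}(p')\le\tfrac e{e-1}F_{z^*}(p')\le O(k)\,\mathbb E_{\nu'}f_{z^*}.
$$

For subadditive costs, the first and last comparisons each lose $O(k\log^2d)$, for a total of $O(k^2\log^4d)$. Averaging over $X$ completes the proof. $\square$

### Proof of Corollary 3.9

The lower bound follows from Theorem 3.3(i) and $\mathrm{Gap}\ge1$.

For the upper bound $O(d)$, use a constant feature. We have $F(p)\le f(\emptyset)+\sum_ip_if(\{i\})\le(d+1)\,\mathbb Ef(S)$, and the comparison in the preceding proof applies.

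For $b>0$, take $k=\lceil2\sqrt{d/b}\rceil$ and define $\mathcal J$ as in the proof of Lemma 3.4, with $\lambda=\mu$. Among finite mixtures $\mu=\sum_x\pi_x\nu_x$, choose one minimizing $\sum_x\pi_x\mathcal J(\nu_x)$. A minimizer exists by compactness and Carathéodory's theorem.

Splitting a component cannot lower this objective, so every component of positive weight is $k$-stable. The component index $X$ satisfies

$$
k^2I(S;X)\le\sum_x\pi_x\mathcal J(\nu_x)\le\mathcal J(\mu)\le d,
$$

so $I(S;X)\le b$. Lemma 3.6 and (F1) give a ratio of $O(k)$, as before. $\square$

### Proof of Proposition 3.10

If $b\ge m$, take $X=(y_{1,1},\dots,y_{m,1})$. Then $F_z(\hat p(X))$ is the true conditional expected cost of $z$, so the two-stage approach is optimal. This is the conditional independence case of Cameron et al.

If $b<m$, we use their anticorrelated pairs. Let the $y_{i,1}$ be independent fair bits, and let $y_{i,2}=1-y_{i,1}$. For a constant $C>0$, offer one decision of cost $C+\sum_iy_{i,1}y_{i,2}$ and one of cost $C+2^{-m-2}$. The first always costs $C$, and the forecast $0$ selects it.

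Let $X$ take fewer than $2^m$ values. Put $u_i=\Pr(y_{i,1}=1\mid X)$ and $Q=\sum_iu_i(1-u_i)$. Any guess of all $m$ bits from $X$ fails with probability at least $2^{-m}$. Rounding each $u_i$ gives a guess that fails with probability at most $2\,\mathbb EQ$. Hence $\mathbb EQ\ge2^{-m-1}$.

Since $Q\le m/4$, the event $Q>2^{-m-2}$ has probability at least $2^{-m}/m$. On this event the two-stage approach selects the second decision. The ratio is thus at least $4^{-m-1}/(mC)$ for every such $X$. Let $C\to0$. $\square$

### Proof of Proposition 4.1

Use $m=2b$ zones of size $k=\lfloor d/(2b)\rfloor$, with decisions of cost $g(S)$ and $m/10$. After at most $b$ observations, at least $m/2$ zones are untouched. By independence, each of them is still active with conditional probability $1/k$. So

$$
G(\hat p(X))\ge\frac m2\,(1-1/e)>\frac m{10},
$$

and the two-stage approach always pays $m/10$. End-to-end learning pays at most $m/k$ with the forecast $0$. The ratio is at least $k/10=\Omega(d/b)$. $\square$
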